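# Statistical and Computational Limits of Testing Homogeneity in High-Dimensional Mixed Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test a single sparse linear regression against a mixture of sparse linear regressions. The design and the noise are Gaussian and the parameters are bounded. The design covariance, the number of components, the weights and the noise levels are unknown. We work with sparsity $s\le\sqrt p$ and sample size $n\gtrsim s\log(np)$. For every mixture whose coefficient vectors span a space of fixed dimension, we give a formula for the required sample size, up to logarithmic factors. One test attains it for all such mixtures.

A second formula is attained in polynomial time and is optimal, up to logarithmic factors, among low-degree tests, with no restriction on the number of components. For finite mixtures with weights bounded below and polynomially related $n,p,s$, its exponent is optimal among all polynomial-time tests under a bipartite planted clique conjecture. For two components with a common noise level and fixed unequal weights, the minimax separation is, up to logarithms, $\min\{(s/n)^{1/4},\ n^{-1/8}+(s/n)^{1/2}\}$.

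*KEYWORDS*: detection boundary, goodness of fit, low-degree polynomials, minimax testing, planted clique

## 1. INTRODUCTION

Mixed linear regression (MLR) describes populations in which the effect of the covariates varies between unobserved groups. Zhang, Ma, Cai and Li (2020) developed estimation, confidence intervals and multiple testing for sparse MLR with an unknown mixing proportion and an unknown design covariance. Their theory starts from the premise that two well-separated components are present. They left open how to test a single regression against a mixture, and how to handle unequal unknown variances or an unknown number of components. We solve the testing problem while allowing both of these complications.

We observe $n$ independent copies of $(x,y)$, where
$$y=x^\top\beta+\sigma\xi,\qquad x\sim N_p(0,\Sigma),\quad \xi\sim N(0,1). \tag{1.1}$$
The pair $(\beta,\sigma)$ is drawn afresh for each observation, and $x$, $\xi$ and $(\beta,\sigma)$ are independent. The null hypothesis of *homogeneity* says that $(\beta,\sigma)$ is constant. Its value is unknown, and so is $\Sigma$. We address three questions.

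1. Given the weights, noise levels and relative positions of the components, how many observations are needed to reject homogeneity?
2. Can one test attain this number without knowing the mixture?
3. How does the answer change when computation is limited?

### 1.1 Related Works

In fixed dimension, tests for the number of regression components were studied by Zhu and Zhang (2004) and Kasahara and Shimotsu (2015). Breusch and Pagan (1979) detect random coefficients through the heteroscedasticity they cause. The theory of penalized EM in high dimensions (Zhang et al. 2020; Wang, Zhang and Mai 2023) assumes separated components, so it does not cover the null.

The closest results concern the symmetric balanced model, in which $\beta=\pm\beta_1$ with equal probabilities. Fan, Liu, Wang and Yang (2018) tested it against the zero regression. They found that the sample size grows like $s$ in general and like $s^2$ for statistical query algorithms. Brennan and Bresler (2020) supported this gap by a planted clique reduction. Arpino and Venkataramanan (2023) proved low-degree bounds for this model and showed that, outside the symmetric balanced case, marginal correlations detect dependence between $y$ and $x$.

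In these works the null makes $y$ independent of $x$. Under our null the regression vector is unknown, so such correlations are no evidence of a mixture. This nuisance vector turns out to change the detection boundary.

The exponent $a/(a-1)$ below comes from the detection of rare variance contamination in a sequence (Cai, Jeng and Jin 2011; Arias-Castro and Huang 2018). See Kotekal (2021) for general simple alternatives. Our scan over sparse directions follows ideas of Verzelen and Arias-Castro (2017) for Gaussian mixtures and of Ding, Kunisky, Wein and Bandeira (2024) for sparse PCA. The Hermite expansion in our lower bounds is standard for index models (Damian, Lee and Bruna 2025). Here it has to be controlled uniformly over mixing distributions that change with $n$ and may have infinite $\chi^2$ divergence from the null.

### 1.2 Main Contributions

All results concern model (1.1) with bounded parameters. The upper bounds assume $n\gtrsim s\log(np)$, and the lower bounds assume $s\le\min(n,\sqrt p)$.

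1. For each mixing distribution of fixed dimension, we determine the sample size needed for testing, up to logarithmic factors (Theorems 1 and 2). The weights and separations may vanish at any rate, and the noise levels may differ. The optimal test does not depend on the mixture.
2. We determine the corresponding limit for low-degree tests for every mixing distribution, discrete or continuous, and attain it in polynomial time. In fixed dimension we also obtain the tradeoff between degree and sample size (Theorems 1 and 3).
3. For finite mixtures with weights bounded below, we extend the lower bound to all polynomial-time tests under a planted clique conjecture. This requires polynomially related $n,p,s$ with $p\ge s^{2+\gamma}$, and loses an arbitrarily small power of $s$ (Theorem 4).
4. For the two-component model of Zhang et al. (2020), we find the minimax separation rate up to constants when $\log(p/s^2)\asymp\log(np)$, including its dependence on the mixing proportion (Theorem 5).

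### 1.3 Organization and Notation

We write $L=\log(np)$, $|\cdot|$ for the Euclidean norm, $|b|_\Sigma^2=b^\top\Sigma b$, and $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms. The standard normal density is $\phi$, and $1/0=\infty$. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on quantities declared fixed. Limits are taken as $n\to\infty$.

Section 2 presents the tests and Section 3 the lower bounds. Section 4 treats two components. Section 5 discusses limitations, and Section 6 contains all proofs.

## 2. HOMOGENEITY TESTS AND THEIR POWER

### 2.1 Parameter Spaces and Critical Sample Sizes

Fix $M\ge2$ and $B\ge4M^4$. Throughout, the eigenvalues of $\Sigma$ lie in $[1/B,B]$, and the mean coefficient $\mu=\mathbb E\beta$ is $s$-sparse with $|\mu|\le B$. The null class $\mathcal H_0$ consists of the models with $\beta\equiv\mu$ and a constant $\sigma\in[1/B,B]$.

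A *shape* of dimension $d$ is the law $G$ of a pair $(\delta,\sigma)\in\mathbb R^d\times\mathbb R$ with
$$\mathbb E\delta=0,\qquad|\delta|\le M,\qquad1/M\le\sigma\le M.$$
The alternative class $\mathcal H_1(G)$ consists of the models with $\beta=\mu+U\delta$, where $U\in\mathbb R^{p\times d}$ has at most $s$ nonzero rows and $U^\top\Sigma U=I_d$. Thus $G$ records the weights, the noise levels and the distances between components, while $\mu$, $U$ and $\Sigma$ are free. A mixture of $K$ regressions with $s_0$-sparse coefficients is covered with $d\le K-1$ and $s=Ks_0$. The shape may depend on $n$. The risk of a test $\Phi$ is
$$\mathrm{Risk}(\Phi,G)=\sup_{\mathcal H_0}\mathbb P(\Phi=1)+\sup_{\mathcal H_1(G)}\mathbb P(\Phi=0).$$

Append a zero coordinate to $\delta$. For $\theta\in\mathbb R^{d+1}$, put
$$V_\theta=\sigma^2+|\delta-\theta|^2,\qquad W_\theta=V_\theta/\mathbb EV_\theta .$$
For $b\in\mathbb R^p$, let $\theta(b)$ have first $d$ coordinates $U^\top\Sigma(b-\mu)$, and choose its last coordinate nonnegative so that $|\theta(b)|=|b-\mu|_\Sigma$. Given $(\delta,\sigma)$, the residual $y-x^\top b$ is $N(0,V_{\theta(b)})$. It is therefore normal under the null and a normal scale mixture under the alternative. We measure its departure from normality by
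$$\psi(\theta)=\max\Big\{\operatorname{Var}(W_\theta)^2,\ \sup_{a\ge2}\mathbb P(W_\theta\ge a)^{a/(a-1)}\Big\}.$$

Set
$$\tau=\mathbb E|\delta|^2,\qquad\psi^*=\sup_{|\theta|\le4M}\psi(\theta),\qquad N_{\rm res}=\sup_\theta\min\Big\{\frac1{\psi(\theta)},\frac s{|\theta|^2}\Big\}.$$
The critical sample sizes are
$$N_{\rm stat}=\min\Big\{N_{\rm res},\frac s{\psi^*}\Big\},\qquad N_D=\min\Big\{N_{\rm res},\frac{s^2}{D\tau^2}\Big\}\quad(D\ge1). \tag{2.1}$$

Each term corresponds to a test.

- Checking the fitted residuals for normality costs $N_{\rm res}$. The fit is accurate only to about $\sqrt{s/n}$, and an error $\theta$ of that size can equalize the residual variances of the components.
- Searching for the least normal sparse residual costs $s/\psi^*$.
- Checking whether the residual variance depends on a single covariate costs $s^2/\tau^2$.

### 2.2 The Testing Procedure

Split the sample into halves. On the first half, compute the Lasso estimate $\hat\mu$ with penalty $K_0\sqrt{L/n}$. Let $\mathbb E_n$ denote the average over the second half, and write $R_b=y-x^\top b$. On the second half, define
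$$T_1(b)=\mathbb E_n\cos(\sqrt2R_b)-(\mathbb E_n\cos R_b)^2,$$
$$T_2(b,k)=\#\{i:R_{b,i}^2>2\log(n/k)\,\mathbb E_nR_b^2\},$$
$$T_3=\max_{j\le p}\big\{\mathbb E_nx_j^2\cdot\mathbb E_n\cos R_{\hat\mu}-\mathbb E_n(x_j^2\cos R_{\hat\mu})\big\}.$$
Let $\Psi(b,k)$ be the normality test that rejects if $T_1(b)>K_1\sqrt{k/n}$ or $T_2(b,k)>K_1k$. Let $\mathcal N_D$ be the set of $D$-sparse vectors with entries in $n^{-2}\mathbb Z$ and norm at most $4M\sqrt B$.

**Procedure 1.** For $0\le D\le s$, the test $\Phi_D$ rejects homogeneity if any of the following occurs:

1. $\Psi(\hat\mu,1)$ rejects;
2. $T_3>K_1(\sqrt{L/n}+sL/n)$;
3. $D\ge1$ and $\Psi(\hat\mu+u,DL)$ rejects for some $u\in\mathcal N_D$.

The running time is $(np)^{O(D+1)}$, so $\Phi_0$ runs in polynomial time. No step uses $G$ or $\Sigma$.

### 2.3 Theoretical Properties

**Theorem 1.** Fix $\eta\in(0,1)$. There are $K_0,K_1,C$, depending only on $M,B,\eta$, with the following property. If $n\ge CsL$, then $\Phi_D$ has level $\eta/2$, and $\mathrm{Risk}(\Phi_D,G)\le\eta$ for every shape satisfying one of these conditions:

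- (a) $n\ge CLN_{\rm res}$;
- (b) $n\ge CLs^2/\tau^2$;
- (c) $D\ge1$ and $n\ge CLd^2s^2/(D\tau^2)$;
- (d) $D=s$ and $n\ge CL^2s/\psi^*$.

In particular, $\Phi_0$ succeeds when $n\ge CLN_1$, and $\Phi_s$ succeeds when $n\ge CL^2N_{\rm stat}$.

## 3. LOWER BOUNDS

### 3.1 Arbitrary Tests

**Theorem 2.** Fix $d$. Suppose that $d<s\le\min(n,\sqrt p)$ and $n\le N_{\rm stat}/L^{3d+10}$. Then $\inf_\Phi\mathrm{Risk}(\Phi,G)\to1$. This remains true if $\Sigma=I$ is known.

The bound holds for each sequence of shapes separately. Hence knowing the shape saves at most logarithmic factors in the range $n\ge CsL$.

### 3.2 Low-Degree Tests

Polynomials of degree $D$ are a standard proxy for algorithms whose running time is roughly exponential in $D$ (Kunisky, Wein and Bandeira 2019). We allow a larger class. Let $\mathcal F_D$ consist of the polynomials of degree at most $D$ in the covariates whose coefficients are arbitrary functions of $y_1,\dots,y_n$.

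**Theorem 3.** Let $d<s\le\min(n,\sqrt p)$, where $d$ may grow. Suppose that $1\le D\le s/L^2$ and $n\le N_D/L^5$. Then there are a sampling law $\mathbb P_0$ from $\mathcal H_0$, a mixture $\mathbb P_1$ of sampling laws from $\mathcal H_1(G)$, and an event $\mathcal E$ with probability tending to one under both, such that
$$\sup_{f\in\mathcal F_D,\ \mathbb E_0f^2\le1}\big|\mathbb E_1(f1_{\mathcal E})-\mathbb E_0f\big|\to0 .$$
All these models have $\Sigma=I$, and $\mathcal E$ depends only on the responses.

For polylogarithmic $D$, this matches $\Phi_0$ up to logarithmic factors for every shape. For fixed $d$, it matches $\Phi_D$ throughout the stated range of $D$.

### 3.3 Polynomial-Time Tests

Consider a matrix of independent fair bits with $p'$ columns and $k$ known groups of $h$ rows each. In its *planted* version, one uniformly chosen row from each group and $s'$ uniformly chosen columns are selected, and the resulting submatrix is set to one. We use the $k$-part bipartite planted clique conjecture of Brennan and Bresler (2020, Conjecture 2.3) in the following form.

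**(BPC)** If $kh$ and $p'$ are polynomially related, $k=o(\sqrt{kh})$ and $s'=o(\sqrt{p'})$, then every randomized polynomial-time test between the two distributions has total error at least $1-o(1)$.

Algorithms here use real arithmetic and may be nonuniform, so that the parameters of $G$ can be built into the reduction.

**Theorem 4.** Assume (BPC), and fix $d$ and $\gamma>0$. Let $G$ be a finite mixture with all weights at least $1/M$. Suppose that $s\le n\le s^{1/\gamma}$, $s^{2+\gamma}\le p\le s^{1/\gamma}$ and $n\le s^{-\gamma}N_1$. Then every randomized polynomial-time test satisfies $\mathrm{Risk}(\Phi,G)\ge1-o(1)$.

**Remark 1.** The reduction builds on the Bernoulli rotations of Brennan and Bresler (2020). It draws the rotation matrix from the conditional law of a latent Gaussian factor given the response, which allows any prescribed shape to be produced. It relies on $\Sigma$ being unknown.

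## 4. THE TWO-COMPONENT MODEL

Let $\beta$ equal $\beta_1$ with probability $\omega\ge1/2$ and $\beta_2$ otherwise, with a common noise level. Write $r=|\beta_1-\beta_2|_\Sigma\le M$ and $\Delta=2\omega-1$, and let $G$ be the resulting shape. Define
$$r_{\rm res}=\frac1\Delta\sqrt{\frac{sL}n}+\frac1{\sqrt\Delta\,n^{1/8}},$$
$$r_{\rm stat}=\min\Big\{r_{\rm res},\Big(\frac{sL}n\Big)^{1/4}\Big\},\qquad r_{\rm comp}=\min\Big\{r_{\rm res},\Big(\frac{s^2L}n\Big)^{1/4}\Big\}.$$

**Theorem 5.** Fix $\eta\in(0,1)$. Suppose that $\omega\le1-1/M$, $n\ge CsL$ and $\log(p/s^2)\ge L/M$.

- (a) If $r\ge Cr_{\rm stat}$, then $\mathrm{Risk}(\Phi_s,G)\le\eta$. If $r\ge Cr_{\rm comp}$, then $\mathrm{Risk}(\Phi_0,G)\le\eta$.
- (b) If $r\le cr_{\rm stat}$ and $n$ is large, every test has risk at least $1-\eta$.
- (c) Assume (BPC). If $s\ge n^\gamma$, $p\le n^{1/\gamma}$ and $r\le n^{-\gamma}r_{\rm comp}$ for a fixed $\gamma>0$, every polynomial-time test has risk at least $1-o(1)$.

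At $\omega=1/2$ these are the known rates of the symmetric balanced model. For fixed $\omega>1/2$, they are as follows, up to logarithms.

| Sparsity | $r_{\rm stat}$ | $r_{\rm comp}$ |
|---|---|---|
| $s\le n^{1/4}$ | $(s/n)^{1/4}$ | $(s^2/n)^{1/4}$ |
| $n^{1/4}\le s\le n^{1/2}$ | $(s/n)^{1/4}$ | $n^{-1/8}$ |
| $n^{1/2}\le s\le n^{3/4}$ | $n^{-1/8}$ | $n^{-1/8}$ |
| $s\ge n^{3/4}$ | $(s/n)^{1/2}$ | $(s/n)^{1/2}$ |

The computational gap thus persists for unequal weights and closes at $s\approx\sqrt n$. The last row is caused by the unknown mean coefficient.

Formula (2.1) also covers vanishing weights.

**Corollary 1.** Fix $r\in(0,M]$ and $u,v\in(0,1)$. Let $\sigma=1$, $1-\omega=n^{-u}$, $s=\lceil n^v\rceil$ and $s^2\le p\le n^{O(1)}$. Put
$$\alpha_0=\min\{2,\,1+r^{-2}\},\qquad\alpha_*=\min\Big\{2,\,\tfrac12\big(1+\sqrt{1+4r^{-2}}\big)\Big\}.$$

- The minimax risk tends to zero if $u<\max\{1/\alpha_0,(1-v)/\alpha_*\}$, and to one under the reverse strict inequality.
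- If $u<1/\alpha_0$, then $\mathrm{Risk}(\Phi_0,G)\le\eta$ for large $n$. If $u>1/\alpha_0$, the conclusion of Theorem 3 holds with $D=\lfloor s/L^2\rfloor$.

## 5. DISCUSSION

The test $\Phi_0$ combines versions of two familiar diagnostics, one for normality of the residuals and one for heteroscedasticity. Under their respective assumptions, Theorems 3 and 4 show that efficient tests cannot substantially improve on this pair, even when the shape is known.

Several restrictions remain. Theorem 2 needs fixed $d$, and $N_{\rm stat}$ is not the right answer in general. For example, if $\sigma=1$ and $\delta$ is uniform on the unit sphere of $\mathbb R^{s-1}$, then $\psi(0)=0$ and $\psi^*\lesssim s^{-2}$. Hence $N_{\rm stat}\gtrsim s^3$, although $\Phi_0$ succeeds with $n\asymp s^2L$.

For vanishing weights, our computational lower bound is limited to low-degree tests. We do not determine the boundary for $s>\sqrt p$. Finally, the level of our tests relies on Gaussian noise and design.

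## 6. PROOFS

We use the following Gaussian integral. If $\ell_A$ is the likelihood ratio of $N(0,I+A)$ to $N(0,I)$, and $\|A\|,\|A'\|<1$, then under $N(0,I)$,
$$\mathbb E(\ell_A\ell_{A'})=\det(I-AA')^{-1/2}. \tag{6.1}$$

### 6.1 Proof of Theorem 1

**Lemma 1.** Let $b$ be nonrandom with $|b-\mu|_\Sigma\le5MB$, and let $1\le k\le n$. For any $C_0$, a sufficiently large $K_1$ makes the null rejection probability of $\Psi(b,k)$ at most $e^{-C_0k}$.

Given $K_1$ and $C_2$, there is $C$ such that, for $n\ge Ck$, the test rejects with probability at least $1-\eta/4$ whenever $W=W_{\theta(b)}$ satisfies
$$n\operatorname{Var}(W)^2\ge Ck \tag{6.2}$$
or, for some $a\ge2$,
$$n\,\mathbb P\big(W\ge a-C_2\sqrt{k/n}\big)^{a/(a-1)}\ge CkL. \tag{6.3}$$

*Proof.* Put $\epsilon=\sqrt{k/n}$ and $V=V_{\theta(b)}$, which lies in $[c,C]$. Since $\mathbb E\cos(tR_b)=\mathbb Ee^{-t^2V/2}$, the population value of $T_1$ is $\operatorname{Var}(e^{-V/2})\asymp\operatorname{Var}(W)$. By the inequalities of Hoeffding and Bernstein, outside an event of probability $e^{-C_0k}/2$,
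$$|T_1-\operatorname{Var}(e^{-V/2})|\le C'\epsilon,\qquad|\mathbb E_nR_b^2/\mathbb EV-1|\le C'\epsilon .$$
Taking $C_0$ large proves both claims about $T_1$.

On the same event, $T_2$ lies between the two binomial counts with thresholds $2\log(n/k)(1\pm C'\epsilon)\mathbb EV$. Note that $\epsilon\log(n/k)\le1$. Under the null, the larger count has mean at most $n(k/n)^{1-C'\epsilon}\lesssim k$, and Chernoff's bound applies.

Under (6.3), use $\mathbb P(|\xi|>z)\gtrsim e^{-z^2/2}/(1+z)$. The smaller count has mean at least a constant multiple of
$$n\,(CkL/n)^{1-1/a}\,L^{-1/2}(k/n)^{1/a}\ge\sqrt C\,k .$$
Chebyshev's inequality completes the proof. ∎

*The Lasso step.* Under both hypotheses, $y-x^\top\mu$ is sub-Gaussian and uncorrelated with $x$. By Bernstein's inequality, its empirical covariances with the $p$ covariates are all $O(\sqrt{L/n})$ with any prescribed probability.

For $n\ge Cs\log p$, a Gaussian design with spectrum in $[1/B,B]$ satisfies the restricted eigenvalue condition with probability $1-Ce^{-cn}$ (Raskutti, Wainwright and Yu 2010). Under that condition, a penalty $\lambda$ exceeding twice these covariances gives $|\hat\mu-\mu|\lesssim\sqrt s\lambda$ (Bickel, Ritov and Tsybakov 2009). Hence, with probability at least $1-\eta/4$,
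$$|\hat\mu-\mu|_\Sigma\le C_1\sqrt{sL/n}\le1. \tag{6.4}$$
We condition on a first half satisfying (6.4).

*Level.* Let $g=\Sigma(\beta-\hat\mu)$ and $V=V_{\theta(\hat\mu)}$. Gaussian integration by parts gives
$$\mathbb E(x_j^2\cos R_{\hat\mu}\mid\beta,\sigma)=(\Sigma_{jj}-g_j^2)e^{-V/2}.$$
By Bernstein's inequality, with any prescribed probability,
$$T_3=\max_j\mathbb E(g_j^2e^{-V/2})+O(\sqrt{L/n}). \tag{6.5}$$
Under the null, $|g|^2\lesssim sL/n$. Also $\log|\mathcal N_D|\lesssim DL$. Lemma 1 and a union bound give level $\eta/2$ for large $K_1$.

*Condition (a).* For $\theta=\theta(\hat\mu)$, we have $s/|\theta|^2\ge n/(C_1^2L)>N_{\rm res}$. Therefore $1/\psi(\theta)\le N_{\rm res}\le n/(CL)$, and Lemma 1 applies with $k=1$.

*Condition (b).* Let $S$ be the row support of $U$. For $e\in\mathbb R^d$,
$$|(\Sigma Ue)_S|^2=|\Sigma_{SS}(Ue)_S|^2\ge|e|^2/B. \tag{6.6}$$
As $g-\mathbb Eg=\Sigma U\delta$, this yields $\max_j\mathbb Eg_j^2\ge\tau/(Bs)$. Condition (b) and $\tau\le M^2$ also imply $sL/n\le\sqrt{L/n}$. Now apply (6.5).

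*Condition (c).* Let $e$ be a top unit eigenvector of $\operatorname{Cov}(\delta)$, whose eigenvalue is at least $\tau/d$. Keep the $D$ largest entries of $\Sigma Ue$ in absolute value, and normalize to obtain a unit vector $u$. By (6.6),
$$\operatorname{Var}(u^\top\Sigma U\delta)\ge\frac{\tau D}{Bds}.$$
The conditional residual variances at $\hat\mu-u$ and $\hat\mu+u$ differ by $4u^\top\Sigma U\delta$ plus a constant. One of them therefore has variance $\gtrsim\tau D/(ds)$. Rounding $u$ into $\mathcal N_D$ changes this by $O(1/n)$. Hence (6.2) holds with $k=DL$.

*Condition (d).* Let $\nu^*=\sup_{|\theta|\le4M}\operatorname{Var}(W_\theta)^2$. Since $V_{-e}-V_e=4\langle\delta,e\rangle$,
$$\operatorname{Var}\langle\delta,e\rangle\lesssim\sqrt{\nu^*}\quad(|e|=1),\qquad\text{and hence}\qquad\tau\lesssim d\sqrt{\psi^*}. \tag{6.7}$$
The last coordinate of $\theta$ only contracts $W_\theta$ toward one, so it may be set to zero in both suprema. For such a $\theta$, round $U\theta$ to $u\in\mathcal N_s$. By (6.4), $\theta(\hat\mu+u)=\theta+e$ with $|e|\lesssim\sqrt{k/n}$, where $k=sL$.

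If $\nu^*\ge\psi^*/2$, choose $\theta$ nearly attaining $\nu^*$. The difference $V_{\theta+e}-V_\theta$ equals $-2\langle\delta,e\rangle$ plus a constant. As $|e|$ is small, (6.7) gives $\operatorname{Var}(W_{\theta+e})^2\gtrsim\nu^*$, and (6.2) holds.

Otherwise, choose $\theta$ and $a$ for which the tail term nearly attains $\psi^*$. Since $|W_{\theta+e}-W_\theta|\lesssim|e|$, (6.3) holds. ∎

### 6.2 A Common Construction for Theorems 2 and 3

Put $N=nL^4$ and $m=d+1$. Under either theorem $N_{\rm res}>N$, so there is $\theta$ with
$$\psi(\theta)\le1/N,\qquad|\theta|^2\le s/N\le L^{-4}. \tag{6.8}$$
Constants in this subsection do not depend on $d$.

*The models.* Take $\Sigma=I$ and $\beta=U(\delta-\theta)$, where $U$ now has $m$ orthonormal columns and at most $s$ nonzero rows. This model belongs to $\mathcal H_1(G)$, with $\mu=-U\theta$. Let $\mathbb P_0$ have $\mu=0$ and noise variance $\bar v=\mathbb EV_\theta$.

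Divide $y$ by $\sqrt{\bar v}$, and write $w=(\delta-\theta)/\sqrt{\bar v}$ and $W=W_\theta$. Under $\mathbb P_0$, the pair $(x,y)$ is standard normal. Under the alternative, given $(w,W)$, it is Gaussian with $\operatorname{Cov}(x,y)=Uw$ and $\operatorname{Var}(y)=W$. Moreover,
$$c\le W-|w|^2,\quad W\le C,\quad\mathbb EW=1,\quad|\mathbb Ew|\lesssim|\theta|,\quad\mathbb E|w|^2\lesssim\tau+|\theta|^2 .$$
Let $F_U$ be the likelihood ratio of one observation.

*The prior.* Form $s$ disjoint blocks of $\lfloor p/s\rfloor\ge s$ coordinates, and pick one coordinate uniformly from each. On these rows, let $U$ be a Haar-distributed orthonormal $m$-frame.

For an independent copy $U'$ and fixed $w,w'$, the variable $\langle Uw,U'w'\rangle$ has the law of $|w||w'|\rho$, where $\rho=\sum_{j\le s}B_ju_ju_j'$. Here $u,u'$ are uniform on the unit sphere of $\mathbb R^s$, the $B_j$ are Bernoulli with mean at most $1/s$, and all are independent.

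Write $u=z/|z|$ and $u'=z'/|z'|$ with $z,z'$ standard normal. Since $(\mathbb E|z|)^2\ge s/2$, Jensen's inequality gives
$$\mathbb Ee^{s|\rho|/4}\le2\,\mathbb E\cosh\Big(\tfrac12\sum_jB_jz_jz_j'\Big)\le2\Big(1+\frac{2/\sqrt3-1}s\Big)^s\le3. \tag{6.9}$$

The next lemma controls components with large variance. Let $e(a)=\max(1/2,\,1-1/a)$.

**Lemma 2.** Let $N'>1$, and suppose that $\mathbb P(\lambda\ge a)\le A\,N'^{-e(a)}$ for all $a\ge3/2$. Then, for $z^2\le2\log N'$,
$$\mathbb E\big[1\{\lambda\ge3/2\}\,e^{z^2(1-1/\lambda)/2}\big]\le A(1+z^2)\,N'^{-1/2}e^{z^2/4}.$$

*Proof.* Put $g(a)=e^{z^2(1-1/a)/2}$. For $a\ge3/2$,
$$g(a)\,\mathbb P(\lambda\ge a)\le A(e^{z^2/2}/N')^{e(a)}\le A(e^{z^2/2}/N')^{1/2}.$$
Integrate by parts, using $g'(a)=z^2g(a)/(2a^2)$. ∎

Let $t^2=2\log N\lesssim L$ and $\mathcal E=\{\max_i|y_i|\le t\}$. Let $H_k$ be the orthonormal Hermite polynomials, and define
$$f_W(y)=W^{-1/2}e^{y^2(1-1/W)/2},\qquad g_k(W,y)=f_W(y)\,W^{-k/2}H_k(y/\sqrt W).$$
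Mehler's formula gives, in $L^2$ of $x$,
$$F_U(x,y)=\sum_{k\ge0}\mathbb E\big[g_k(W,y)\,|w|^kH_k(x^\top Uw/|w|)\big].$$
After truncation to $|y|\le t$, the $k$th terms for $U$ and $U'$ have inner product
$$I_k(U,U')=\int_{-t}^t\mathbb E\big[g_k(W,y)\,g_k(W',y)\langle Uw,U'w'\rangle^k\big]\phi(y)\,dy,$$
where $(w',W')$ is an independent copy of $(w,W)$. Terms of different orders are orthogonal.

**Lemma 3.** The event $\mathcal E$ has probability tending to one under the null and the alternatives. There are $c_k\ge0$ such that $I_0\le1+c_0$ and, for $k,q\ge1$,
$$|I_k|\le c_k\|U^\top U'\|^k,\qquad(\mathbb E|I_k|^q)^{1/q}\le c_k(\mathbb E|\rho|^{kq})^{1/q}. \tag{6.10}$$
For $0\le z\le c/L$, the series $\mathcal K(z)=\sum_{k\ge0}c_kz^k$ satisfies
$$n\mathcal K(z)\lesssim\frac1L+\frac{sz}{L^4}+nL^2\tau^2z^2. \tag{6.11}$$

*Proof.* Call $W$ *large* if $W\ge3/2$ and *small* otherwise. Split $\mathbb Ef_W=f_{\rm sm}+f_{\rm lg}$ accordingly. Let $\|\cdot\|_\phi$ be the norm of $L^2(\phi)$, and $\|\cdot\|_t$ its restriction to $[-t,t]$.

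By (6.8) and Chebyshev's inequality, Lemma 2 applies to $W$ with $A=4$ and $N'=N$. It gives $f_{\rm lg}(y)\lesssim LN^{-1/2}e^{y^2/4}$ on $[-t,t]$. Consequently,
$$\|f_{\rm lg}\|_t^2\lesssim L^3/N,\qquad\mathbb P(|y|>t,\ W\text{ large})\le\mathbb E\big[1_{\rm lg}\,e^{-t^2/(2W)}\big]\lesssim L/N.$$

On $[c,3/2]$, the maps $W\mapsto f_W$ and $W\mapsto g_1(W,\cdot)$ have two bounded derivatives in $L^2(\phi)$. Expand $f_W$ at $W=1$, and use $\mathbb E(W-1)=0$ and $\mathbb P(W\text{ large})\le4\operatorname{Var}(W)$. This gives
$$\|f_{\rm sm}-1\|_\phi\lesssim\operatorname{Var}(W)\le N^{-1/2}.$$
Since $\mathbb P_0(|y|>t)\le1/N$, the Cauchy–Schwarz inequality yields $\mathbb P(|y|>t,\ W\text{ small})\lesssim1/N$. Hence $\mathcal E^c$ has probability $O(nL/N)\to0$.

Set $c_0=\|1_{[-t,t]}\mathbb Ef_W-1\|_\phi^2$. Then $c_0\lesssim L^3/N$. Also $I_0\le1+c_0$, because the truncated density has mass at most one.

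For the other orders, put
$$\bar w(y)=\mathbb E[g_1(W,y)w],\qquad c_1=\big\||\bar w|\big\|_t^2,\qquad c_k=\big\|\mathbb E(|g_k||w|^k)\big\|_t^2\quad(k\ge2).$$
We have $I_1=\int_{-t}^t\langle U\bar w,U'\bar w\rangle\phi$. The first bound in (6.10) is then immediate, and the second follows from Minkowski's inequality.

The Hermite recurrence gives $|H_k(z)|\le(1+|z|)^k$, so $|g_k|\le(CL)^{k/2}f_W$ on $[-t,t]$. Splitting into small and large $W$, we obtain for $k\ge2$
$$c_k\le(CL)^k\big\|\mathbb E(f_W|w|^2)\big\|_t^2\lesssim(CL)^k\big(\tau^2+|\theta|^4+L^3/N\big).$$

The first order has a cancellation. Since $g_1(1,y)=y$,
$$\bar w(y)=y\,\mathbb Ew+\mathbb E\big[(g_1(W,y)-g_1(1,y))\,w\big].$$
In the last expectation, small $W$ contribute at most $C\,\mathbb E(|W-1||w|)$ to the norm. Large $W$ contribute at most $C\sqrt L\|f_{\rm lg}\|_t+CN^{-1/2}$. By the Cauchy–Schwarz inequality,
$$c_1\lesssim|\theta|^2+\tau N^{-1/2}+L^4/N .$$

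Now use $2\tau N^{-1/2}z\le N^{-1}+\tau^2z^2$. For $z\le c/L$ we also have $L^2|\theta|^4z^2\lesssim|\theta|^2z$. Summing the series gives
$$\mathcal K(z)\lesssim L^3/N+|\theta|^2z+L^2\tau^2z^2,$$
and (6.11) follows from (6.8). ∎

### 6.3 Proof of Theorem 2

Constants may now depend on $d$. Put $N_*=nL^{3d+10}/s$. Then $\psi^*\le1/N_*$, $N_*\to\infty$ and $\log N_*\lesssim L$.

**Lemma 4.** The divergence $\mathrm{KL}=\mathbb E_0(F_U\log F_U)$ satisfies $n\,\mathrm{KL}\lesssim s/L^4$.

*Proof.* The ratio $F=F_U$ depends only on $z=(U^\top x,y)\in\mathbb R^{m+1}$. It equals $\mathbb E\ell_A(z)$, where
$$I+A=\begin{pmatrix}I_m&w\\w^\top&W\end{pmatrix},\qquad\det(I+A)\ge c.$$
Let $\lambda$ be the top eigenvalue of $I+A$. Split $F=F_{\rm sm}+F_{\rm lg}$ according to whether $\lambda<3/2$.

The function $J(a)=a\log(1+a)$ satisfies $J(a)\le a^2$ and $J(a+b)\le4J(a)+4J(b)$ for $a,b\ge0$. Also $F\log F-F+1\le2J(|F-1|)$. Therefore
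$$\mathrm{KL}\lesssim\mathbb E_0(F_{\rm sm}-1)^2+\mathbb E_0J(F_{\rm lg}).$$

*Small eigenvalues.* By (6.7), $\mathbb E\|A\|_F^2\lesssim|\theta|^2+\sqrt{\psi^*}$. The same bound holds for $\mathbb P(\lambda\ge3/2)$, and $\|\mathbb EA\|_F\lesssim|\theta|$.

When $\lambda<3/2$, we have $\|A\|\le1-c$. For two such matrices, (6.1) equals $1+\tfrac12\operatorname{tr}(AA')+O(\|A\|_F^2\|A'\|_F^2)$. Hence
$$\mathbb E_0(F_{\rm sm}-1)^2\lesssim\mathbb P(\lambda\ge\tfrac32)^2+\|\mathbb E(A1_{\rm sm})\|_F^2+(\mathbb E\|A\|_F^2)^2\lesssim|\theta|^2+\psi^* .$$

*Large eigenvalues.* If $\lambda\ge3/2$, a top eigenvector is $(q,1)$ with $q=w/(\lambda-1)$. Put $\theta'=\theta-\sqrt{\bar v}\,q$, so that $|\theta'|\le2M+3|\theta|\le4M$. Direct computation gives
$$V_{\theta'}/\bar v=\lambda(1+|q|^2),\qquad\mathbb EV_{\theta'}/\bar v=1+|q|^2+2q^\top\mathbb Ew,$$
where the expectation holds $\theta'$ fixed. Thus $W_{\theta'}\ge\lambda-C/L$.

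Take a $1/L$-net of the ball of radius $4M$, with $O(L^m)$ points. On $\{\lambda\ge a\}$, some net point $\theta''$ has $W_{\theta''}\ge a-C/L$. Use the definition of $\psi^*$, together with Chebyshev's inequality for levels below 2. As $\log N_*\lesssim L$, we get
$$\mathbb P(\lambda\ge a)\lesssim L^mN_*^{-e(a-C/L)}\lesssim L^mN_*^{-e(a)}\qquad(a\ge3/2).$$

Let $t_*^2=2\log N_*$. Since $\ell_A(z)\lesssim e^{|z|^2(1-1/\lambda)/2}$, Lemma 2 gives $F_{\rm lg}\lesssim L^{m+1}N_*^{-1/2}e^{|z|^2/4}$ on $|z|\le t_*$. This ball contributes at most $CL^{2m+2}t_*^{m+1}/N_*$ to $\mathbb E_0J(F_{\rm lg})$.

Outside the ball, $\log(1+F_{\rm lg})\lesssim|z|^2$. By Lemma 2 again, the contribution is at most
$$C\,\mathbb E\Big[1_{\rm lg}\int_{|z|>t_*}|z|^2e^{-|z|^2/(2\lambda)}dz\Big]\lesssim t_*^{m+1}\,\mathbb E\big[1_{\rm lg}\,e^{-t_*^2/(2\lambda)}\big]\lesssim\frac{t_*^{m+1}L^{m+1}}{N_*}.$$
Altogether, $\mathrm{KL}\lesssim|\theta|^2+L^{3d+6}/N_*\lesssim s/(nL^4)$. ∎

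If $s\le L^2$, Lemma 4 and Pinsker's inequality prove the theorem. Suppose that $s>L^2$. Put $T=s/L^{3/2}$ and
$$\Lambda_U=\prod_{i\le n}F_U(x_i,y_i),\qquad\bar\Lambda=\mathbb E_U\big[\Lambda_U1_{\mathcal E}\,1\{\Lambda_U\le e^T\}\big],$$
where $\mathbb E_U$ averages over the prior. Under the alternative $U$, the mean of $(\log\Lambda_U)_+$ is at most $n\,\mathrm{KL}+1=o(T)$. Markov's inequality and Lemma 3 give $\mathbb E_0\bar\Lambda\to1$.

Let $Z=\|U^\top U'\|$. Bounding $Z$ by the sum of the absolute entries of $U^\top U'$, we get $\mathbb Ee^{sZ/(4m^2)}\le3$ from (6.9) and convexity.

In the second moment, drop the restrictions $\Lambda_U,\Lambda_{U'}\le e^T$ when $Z\le c/L$. Otherwise, bound one factor by $e^T$ and integrate the other. Since $n\tau^2\lesssim n\psi^*\le s/L^{10}$, Lemma 3 gives
$$\begin{aligned}\mathbb E_0\bar\Lambda^2&\le\mathbb E\big[1\{Z\le c/L\}\,e^{n\mathcal K(Z)}\big]+e^T\,\mathbb P(Z>c/L)\\&\le e^{C/L}\,\mathbb Ee^{CsZ/L^4}+3e^{T-c's/L}.\end{aligned}$$
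The first term tends to one by Jensen's inequality, and the second tends to zero. Thus $\bar\Lambda\to1$ in $L^2(\mathbb P_0)$.

The mixture likelihood ratio $\mathbb E_U\Lambda_U$ dominates $\bar\Lambda$ and has mean one, so it tends to one in $L^1(\mathbb P_0)$. The total variation distance between the null and the mixture therefore vanishes. ∎

### 6.4 Proof of Theorem 3

Let $\mathbb P_1$ be the mixture over the prior. Let $\Pi$ be the projection of $1_{\mathcal E}\,d\mathbb P_1/d\mathbb P_0$ onto $\mathcal F_D$ in $L^2(\mathbb P_0)$. By orthogonality,
$$\mathbb E_0\Pi^2=\sum_{k_1+\dots+k_n\le D}\mathbb E\prod_{i\le n}I_{k_i}(U,U').$$
For a term with $\sum_ik_i=j\ge1$, apply Hölder's inequality with exponents $j/k_i$ to the factors with $k_i\ge1$. By (6.10),
$$\mathbb E_0\Pi^2\le\sum_{j=0}^Da_j\,\mathbb E|\rho|^j,\qquad\text{where }\sum_ja_jz^j=(1+\mathcal K(z))^n.$$

We have $1\le a_0\le e^{C/L}$. By (6.9), $\mathbb E|\rho|^j\le3(4j/s)^j$.

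For $1\le j\le D$, take $z=16j/s\le16/L^2$. Since $n\tau^2\le s^2/(DL^5)$, (6.11) gives $n\mathcal K(z)\le Cj/L$. All coefficients are nonnegative, so $a_jz^j\le e^{Cj/L}-1$. Hence
$$\mathbb E_0\Pi^2\le e^{C/L}+3\sum_{j\ge1}4^{-j}(e^{Cj/L}-1)\to1 .$$
Finally, $\mathbb E_0\Pi=\mathbb P_1(\mathcal E)\to1$, so $\mathbb E_0(\Pi-1)^2\to0$. The theorem follows from the Cauchy–Schwarz inequality. ∎

### 6.5 Proof of Theorem 4

Here $L\asymp\log s\asymp\log n$. The assumption $n\le s^{-\gamma}N_1$ provides a $\theta$ with
$$n\operatorname{Var}(W_\theta)^2\le2s^{-\gamma},\qquad n|\theta|^2\le2s^{1-\gamma},\qquad\sqrt n\,\tau\le s^{1-\gamma/2}. \tag{6.12}$$

*Step 1: a latent factor representation.* Let $m=d+1$ and $\kappa=M^2\max|\delta-\theta|^2$, the maximum being over the atoms. Then $1+\kappa\le B$. Because the weights are bounded below,
$$\kappa\lesssim\tau+|\theta|^2\lesssim s^{1-\gamma/2}/\sqrt n .$$
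Given $(\delta,\sigma)$, let $(\zeta,y)\in\mathbb R^{m+1}$ be centered Gaussian with
$$\operatorname{Cov}(\zeta)=\kappa I_m,\qquad\operatorname{Var}(y)=V_\theta,\qquad\operatorname{Cov}(\zeta,y)=\sqrt{1+\kappa}\,(\delta-\theta).$$
This is a valid covariance because $|\delta-\theta|^2\le\kappa\sigma^2$.

Let $U$ have $m$ orthonormal columns and at most $s$ nonzero rows. Put $x=U\zeta+z$, with $z\sim N(0,I_p)$ independent. Comparing conditional covariances shows that $(x,y)$ follows (1.1) with
$$\Sigma=I+\kappa UU^\top,\qquad\beta=U(\delta-\theta)/\sqrt{1+\kappa}.$$
This model belongs to $\mathcal H_1(G)$.

Every atom has $|W_\theta-1|\lesssim n^{-1/4}$. For $y^2\lesssim L$, the posterior weights given $y$ are thus $1+O(Ln^{-1/4})$ times the prior weights. Since $\mathbb E\delta=0$,
$$|\mathbb E(\zeta\mid y)|^2=(1+\kappa)y^2\,\Big|\mathbb E\Big(\frac{\delta-\theta}{V_\theta}\,\Big|\,y\Big)\Big|^2\lesssim L^3\Big(|\theta|^2+\frac\tau{\sqrt n}\Big)\lesssim\frac{L^3s^{1-\gamma/2}}n. \tag{6.13}$$
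For such $y$, the conditionally centered coordinates of $\zeta$ have sub-Gaussian norm $O(\sqrt{\kappa L})$.

*Step 2: from bits to Gaussians.* Start from the problem in (BPC) with
$$s'=\lfloor s/m\rfloor,\quad p'=\lfloor p/m\rfloor,\quad k=\lceil\sqrt n\rceil,\quad h=k\lceil s^{\gamma/4}\rceil .$$
These parameters satisfy its conditions. We Gaussianize the entries as in Ma and Wu (2015).

Let $f_1$ be the density of $N(1/L,1)$ conditioned to lie below $L/2$. For large $n$ we have $f_1\le2\phi$, so $f_0=2\phi-f_1$ is a density. Replace each bit $b$ by a draw from $f_b$, using rejection sampling from $\phi$ with at most $L^2$ trials. Up to a total variation error of $e^{-cL^2}$ per entry, fair bits become $N(0,1)$ and planted entries become $N(1/L,1)$.

The total error is $o(1)$. Each group is now an $h\times p'$ matrix $A$ of standard normals. In the planted case it has the additional mean $L^{-1}e_l1_S^\top$, where $l$ is the selected row of the group and $S$ is the common column set.

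*Step 3: rotation.* Perform the following independently for each group. Draw $y_1,\dots,y_k$ from the marginal law of $y$. For each $i$, draw $\zeta_{i1},\dots,\zeta_{ih}$ independently from the law of $\zeta$ given $y_i$. Let $Q$ be the $km\times h$ matrix whose $j$th column stacks $\zeta_{1j},\dots,\zeta_{kj}$.

With probability $1-o(1)$, all responses satisfy $y_i^2\lesssim L$. The matrix $\mathbb E(Q\mid y)$ has identical columns. By (6.13), its squared norm is at most
$$C\,hk\,L^3s^{1-\gamma/2}/n\lesssim L^3s^{1-\gamma/4}.$$

The centered part of $Q$ consists of $m$ matrices of size $k\times h$, each with conditionally independent entries. A $k\times h$ matrix with $k\le h$ and independent centered entries of sub-Gaussian norm at most $a$ has norm at most $Ca\sqrt h$ with probability at least $1-2e^{-h}$ (Vershynin 2018, Theorem 4.4.5). So the centered part has squared norm $O(\kappa Lh)=O(Ls^{1-\gamma/4})$.

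Therefore, with probability $1-o(1)$, the matrix $\bar Q=LQ/\sqrt{s'}$ satisfies $\|\bar Q\|\le1$ in every group. If this fails, output arbitrary data. Otherwise, take a fresh standard normal matrix $Z$ and form
$$X=\bar QA+(I-\bar Q\bar Q^\top)^{1/2}Z .$$
Given $Q$ and the responses, $X$ is a matrix of independent standard normals, plus the mean $Qe_l1_S^\top/\sqrt{s'}$ in the planted case.

For each $i$, concatenate the $m$ rows of $X$ belonging to $y_i$. Pad with independent standard normals to obtain $x_i\in\mathbb R^p$. Keep $n$ of the $k^2$ resulting pairs.

*Step 4: the output law.* In the planted case, condition on $S$ and the selected rows, which are independent of the matrices $Q$. Up to an event of probability $o(1)$, the output is $x_i=U\zeta_{il}+z_i$. Here $U$ is block diagonal with $m$ copies of $1_S/\sqrt{s'}$, and the pairs $(\zeta_{il},y_i)$ are independent copies of $(\zeta,y)$. By Step 1, the output is within $o(1)$ in total variation of a mixture over $\mathcal H_1(G)$.

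In the unplanted case, up to the same error, the $x_i$ are standard normal and independent of the responses. By (6.1) in dimension one, the $\chi^2$ divergence of the law of $y$ from $N(0,\mathbb EV_\theta)$ is $O(\operatorname{Var}(W_\theta)^2)=o(1/n)$. Hence the output is within $o(1)$ of a member of $\mathcal H_0$.

The construction takes polynomial time. Composing it with a polynomial-time test whose risk stays below $1-c$ along a subsequence would contradict (BPC). ∎

### 6.6 Proofs of Theorem 5 and Corollary 1

In the two-component model, $\delta$ equals $(1-\omega)r$ with probability $\omega$, and $-\omega r$ otherwise. Thus
$$\tau=\omega(1-\omega)r^2,\qquad\operatorname{Var}(V_\theta)=\omega(1-\omega)\,r^2(\Delta r+2\theta_1)^2. \tag{6.14}$$

*Theorem 5(a).* If $r\ge Cr_{\rm res}$, then (6.4) and (6.14) give $n\operatorname{Var}(W_{\theta(\hat\mu)})^2\gtrsim n\Delta^4r^8$. So (6.2) holds with $k=1$. The other two cases follow from Theorem 1(c) with $D=s$ and from Theorem 1(b).

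*Theorem 5(b).* If the first term of $r_{\rm res}$ is the larger, or if $\Delta=0$, choose $\theta=(-\Delta r/2,0)$. This makes $W_\theta\equiv1$. Otherwise choose $\theta=0$. In both cases, $r\le cr_{\rm stat}$ implies
$$n\operatorname{Var}(W_\theta)^2\lesssim c^8,\qquad n(|\theta|^2+\tau^2)\lesssim c^2sL .$$

Use the models of Section 6.2 with a single column $u$ in place of $U$. Let $u$ equal $s^{-1/2}$ at one uniformly chosen coordinate of each block, and zero elsewhere. Then $\rho=\langle u,u'\rangle=J/s$, where $J\sim\mathrm{Bin}(s,1/\lfloor p/s\rfloor)$.

Both $|w|$ and $|W-1|$ are $O(c)$. Evaluating the determinant in (6.1), and expanding with $\mathbb EW=1$, gives
$$\begin{aligned}\mathbb E_0(F_uF_{u'})&=\mathbb E\big[(1-ww'\rho)^2-(W-1)(W'-1)\big]^{-1/2}\\&\le1+C\operatorname{Var}(W)^2+C(|\theta|^2+\tau^2)\rho .\end{aligned}$$
The second moment of the mixture likelihood ratio is therefore at most
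$$e^{Cc^8}\,\mathbb Ee^{Cc^2LJ}\le\exp\big\{Cc^8+2(s^2/p)\,e^{Cc^2L}\big\}.$$
Since $s^2/p\le e^{-L/M}$, this is at most $1+\eta^2$ for small $c$ and large $n$. The total variation distance is then at most $\eta$.

*Theorem 5(c).* Choose $\theta$ as in part (b). In the first case, $\psi(\theta)=0$ and $s/|\theta|^2\ge n^{1+2\gamma}/L$. In the second, $|W_0-1|\lesssim\Delta r^2\to0$, so $\psi(0)\lesssim\Delta^4r^8\lesssim n^{-1-8\gamma}$. Also $s^2/\tau^2\ge n^{1+4\gamma}/L$. Hence $N_1\ge ns^\gamma$ for large $n$, and Theorem 4 applies with a smaller $\gamma$. ∎

*Corollary 1.* Put $\varepsilon=1-\omega$. Uniformly over bounded $\theta$, the value of $W_\theta$ on the majority component tends to one. Its value on the minority component tends to
$$a(\theta)=\frac{1+(r-\theta_1)^2+\theta_2^2}{1+|\theta|^2}.$$
Moreover $\operatorname{Var}(W_\theta)\lesssim\varepsilon$, with $\operatorname{Var}(W_\theta)\asymp\varepsilon$ near $\theta=0$. Since $a(0)=1+r^2$, we have $\psi(\theta)=\varepsilon^{\alpha_0+o(1)}$ uniformly for $|\theta|\le1/L$. Thus
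$$n^{u\alpha_0+o(1)}\le N_{\rm res}\le\max\{n^{u\alpha_0+o(1)},\,sL^2\}.$$

The maximum $a_*$ of $a(\theta)$ is the larger root of $(a-1)^2=r^2a$. It is attained at $\theta=(-r/(a_*-1),0)$, which has norm at most $M$ when $a_*\ge2$. The number $\alpha=a_*/(a_*-1)$ solves $\alpha(\alpha-1)=r^{-2}$. Hence $\psi^*=\varepsilon^{\alpha_*+o(1)}$.

Finally, $\tau\asymp\varepsilon$. If $u>1/\alpha_0\ge1/2$, then $s^2/(D\tau^2)\gtrsim n^{v+2u}$ exceeds $n$ by a polynomial factor for all $D\le s$. The claims now follow from Theorems 1–3, as $\eta$ is arbitrary. ∎
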